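\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\sind}{\bm 1}
\newcommand{\bq}{{\bm q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\argmax}{\operatornamewithlimits{arg\,max}}
\newcommand{\keyword}[1]{\textup{\texttt{#1}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Detection for Gumbel Watermarking\\ Without the I.I.D.\ Assumption}
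\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Gumbel watermarking inherits the detection guarantees of every model-agnostic sequential watermark, at the cost of a universal constant factor in text length.
Given any such scheme and any detector for it, a single Gumbel detector succeeds on every autoregressive model whenever the empirical law of the next-token distributions is one that the competitor can handle.
This replaces the detection condition of \citet{Lat26} by one that is optimal up to constants.
A second theorem extends the comparison to arbitrarily dependent next-token distributions and to competitors that exploit the order of the text.
\end{abstract}

\section{Introduction}
A watermark lets the owner of a language model recognise its output, and we ask how much text this takes.
Tokens belong to $\Sigma=\{1,\ldots,d\}$, and $\Delta(\Sigma)$ is the probability simplex.
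A language model assigns to each prefix a next-token distribution $P_t=p(\cdot\,|\,A_1,\ldots,A_{t-1})$.
The Gumbel scheme of \citet{Aar22} derives a uniform vector $U_t\in[0,1]^\Sigma$ from a secret key and emits
\begin{align*}
A_t=\argmax_{a:P_t(a)>0}U_{t,a}^{1/P_t(a)}\,,
\end{align*}
whose conditional law is $P_t$.

\paragraph{Detection}
The holder of the key can compute the pivots $Y_t=1-U_{t,A_t}$, which tend to be small in watermarked text.
A \emph{pivot detector} for $N$ tokens is a measurable function $\varphi:[0,1]^N\to[0,1]$. It gives the probability of answering \keyword{watermarked} rather than \keyword{unknown}.
Let $L=\log(1/\delta)$ and $\epsilon=L/N<1$.
\citet[Theorem 2]{Lat26} proved that a power law detector with false positive rate $\delta$ satisfies, for every language model,
\begin{align}
\bbP_1\left(\sum_{t=1}^NG_\epsilon(P_t)\geq C_0\sqrt{NL\log(e/\epsilon)}\text{ and the answer is }\keyword{unknown}\right)\leq2\delta\,.
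\label{eq:old}
\end{align}
Here $\bbP_1$ describes watermarked text, $C_0$ is universal and
\begin{align*}
G_\epsilon(p)=\sum_{a:p(a)\leq\epsilon}\frac{p(a)(1-p(a))}{\sqrt\epsilon}+\sum_{a:p(a)>\epsilon}\sqrt{p(a)(1-p(a))}\,.
\end{align*}
He also showed that no memoryless sequential scheme improves on this by more than logarithmic factors, in a setting where the $P_t$ are i.i.d.\ with a law that is invariant under relabelling the tokens.

\paragraph{Contribution}
We determine which events can appear in \eqref{eq:old}, up to a constant factor in $N$.
Take any sequential scheme, possibly with memory, and any detector for it. Let $\Xi$ be the set of all symmetric i.i.d.\ models on which this pair succeeds with $n$ tokens.
Theorem~\ref{thm:main} gives one pivot detector for $N=O(n)$ tokens that satisfies \eqref{eq:old} with the event
\begin{center}
``the symmetrised empirical law of $P_1,\ldots,P_N$ belongs to $\Xi$''.
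\end{center}
The language model is arbitrary and is unknown to the detector.
The set $\Xi$ need not be convex, so the comparison also covers the competitor's ability to adapt to an unknown model.
One choice of competitor recovers \eqref{eq:old} up to the constant and at the same time removes the logarithmic factor from the three main examples of \citet{Lat26} (Section~\ref{sec:compare}).

An empirical law forgets the order of the text. Theorem~\ref{thm:order} shows that Gumbel watermarking also matches competitors that use the order, under arbitrary dependence between the next-token distributions, provided that each step of the competitor is replaced by a constant number of tokens.
Both detectors come from a minimax argument, and we do not claim that they are efficiently computable.

\paragraph{Related work}
The closest work is \citet{Lat26}. From it we take the form of \eqref{eq:old}, the use of symmetry to express that the detector is model-agnostic, and the observation that a token of probability $q$ can multiply the density of the key by at most $1/q$.
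Several papers optimise the detector for a fixed scheme.
\citet{Li25a} find asymptotically minimax scores, and \citet{Li25b} obtain adaptive tests for edited text.
\citet{SWZ26} describe the admissible unbiased e-processes based on pivots, while \citet{Ma26} maximises power averaged over a prior.
The scheme itself is optimised by \citet{Hua23}, \citet{Tsu25} and \citet{He26}, under criteria different from ours.
We know of no earlier constant-factor comparison with all sequential schemes that is uniform over models or allows dependent next-token distributions.

Two of our tools are classical.
Exchanging one coordinate at a time is how the less noisy order on channels is shown to tensorise \citep[see][]{PW17}.
The variational form of the Hellinger affinity comes from the theory of testing convex hypotheses \citep{LeC86,GJN15}.

\paragraph{Notation}
Throughout, $\delta\in(0,1/4]$, so that $L>1$.
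Densities, unadorned integrals and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure on the space in question.
The Hellinger affinity between a density $f$ and that measure is $\rho(f)=\int\sqrt f$.
A law $\xi$ on $\Delta(\Sigma)$ is \emph{symmetric} if it is invariant under permutations of $\Sigma$.
A law is \emph{symmetrised} by applying an independent uniform permutation.

\paragraph{Null and alternative hypotheses}
As is customary, we treat the pseudorandom vectors $U_t$ as independent and uniform.
Under $\bbP_0$ the text is independent of them, so the pivots are i.i.d.\ uniform.
Under $\bbP_1$ the text is produced by the Gumbel scheme.
We write $\cF_t=\sigma(U_1,A_1,\ldots,U_t,A_t)$ and $q_t=P_t(A_t)$.

\paragraph{Entropy-like quantities}
For $q\in(0,1]$ and $x,y\in[0,1]$ let
\begin{align*}
f_q(y)=\frac{(1-y)^{1/q-1}}{q}\,,\qquad F_q(x)=1-(1-x)^{1/q}\,,\qquad w_x(q)=\min(1,x/q)\sind(q\leq1/2)\,.
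\end{align*}
Thus $f_q$ is a non-increasing density with distribution function $F_q$ and mean $q/(1+q)$.
Given a law $\xi$ on $\Delta(\Sigma)$, let $\E_\xi$ average over $P\sim\xi$, $A\sim P$ and $q=P(A)$. Define the non-increasing densities
\begin{align*}
f_\xi(y)=\E_\xi[f_q(y)]\qquad\text{and}\qquad g_\xi(y)=\E_\xi[\sind(y\leq q)/q]\leq d\,.
\end{align*}
The first describes a Gumbel pivot. The second describes an ideal pivot, uniform on $[0,q]$, which no scheme can beat (Lemma~\ref{lem:one}). Finally, let
\begin{align*}
\Gamma_\xi(x)&=\int_0^x(g_\xi-1)=\E_\xi\Big[\sum_a\min(P(a),x)\Big]-x\,,\\
M_\xi(x)&=\E_\xi[w_x(q)]=\E_\xi\Big[\sum_{a:P(a)\leq1/2}\min(P(a),x)\Big]\,.
\end{align*}
The function $\Gamma_\xi$ is concave and vanishes at $0$ and $1$. The function $M_\xi$ is non-decreasing and $M_\xi(x)/x$ is non-increasing.
All four objects are affine in $\xi$ and unchanged by symmetrisation. A subscript $p\in\Delta(\Sigma)$ stands for the point mass at $p$.

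\section{Sequential watermarking}
Our competitors are the sequential schemes of \citet{Lat26}, extended to allow memory.

\begin{definition}\label{def:comp}
A \emph{competitor} of length $n$ consists of probability kernels $\kappa_1,\ldots,\kappa_n$ and a test $T$.
At step $t$ it sees $P_t$, the history $\cH_{t-1}=(U_s,P_s,A_s)_{s<t}$ and a variable $U_t$ that is uniform on $[0,1]$ and independent of both.
It draws $A_t$ from $\kappa_t(\cdot\,|\,U_t,P_t,\cH_{t-1})$, where
\begin{align*}
\int_0^1\kappa_t(a\,|\,u,p,h)\dd u=p(a)\qquad\text{for all }a,p,h\,.
\end{align*}
It answers \keyword{watermarked} with probability $T(U_1,A_1,\ldots,U_n,A_n)$.
\end{definition}

One uniform variable can be split into $d$ of them, so the Gumbel scheme is included.
The \emph{false positive rate} of a competitor is $\int T$. This is at most $\delta$ if $T$ has level $\delta$ for every fixed text.
For symmetric laws $\xi_1,\ldots,\xi_n$, let $\miss(\xi_1,\ldots,\xi_n)$ be the probability of \keyword{unknown} when each $P_t$ is drawn from $\xi_t$ independently of the history.
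The \emph{success set} of the competitor is
\begin{align*}
\Xi=\{\xi\text{ symmetric}:\miss(\xi,\ldots,\xi)\leq\delta\}\,.
\end{align*}
Errors can be reduced by running $j$ independent copies and taking a majority vote. By Chernoff's bound, an error probability of at most $\delta\leq1/4$ becomes at most
\begin{align}
(4\delta(1-\delta))^{j/2}\leq\delta^{j/10}\,.\label{eq:amp}
\end{align}

\section{Universal detection}
Let $\hat\xi$ be the symmetrised empirical law of $P_1,\ldots,P_N$.

\begin{theorem}\label{thm:main}
Consider a competitor of length $n$ with false positive rate at most $\delta$ and success set $\Xi$. Let $N\geq Cn$, where $C=2^{28}$.
There is a pivot detector for $N$ tokens with false positive rate at most $\delta$ such that, for every language model,
\begin{align*}
\bbP_1\left(\hat\xi\in\Xi\text{ and the answer is }\keyword{unknown}\right)\leq\delta\,.
\end{align*}
\end{theorem}

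\begin{remark}
Suppose that the competitor has a guarantee of the form \eqref{eq:old}, with any event $E$ determined by $P_1,\ldots,P_n$ and failure probability $\delta/2$.
An i.i.d.\ model is a mixture of language models, so $\Xi$ contains every symmetric $\xi$ with $\xi^n(E)\geq1-\delta/2$.
The Gumbel scheme therefore inherits the guarantee: it suffices that $n$ independent draws from $\hat\xi$ satisfy $E$ with probability $1-\delta/2$.
This is the sense in which the event in Theorem~\ref{thm:main} is optimal.
\end{remark}

There are two obstacles. The test $T$ is arbitrary, so there is no sum of scores to analyse. Also, the model may choose $P_t$ in response to earlier tokens, so the event $\hat\xi\in\Xi$ may favour unlucky texts.
We handle the first by comparing affinities of mixtures, and the second by conditioning on the text.
The law in the next lemma is due to \citet{Fer23}, and the appendix contains a proof.

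\begin{lemma}\label{lem:pivot}
Under $\bbP_1$, the density of $Y_t$ given $\cF_{t-1}$ is $f_{P_t}$.
Given the whole text $A_1,\ldots,A_N$, the pivots are independent with densities $f_{q_1},\ldots,f_{q_N}$.
\end{lemma}

The ideal pivot can reveal itself by an excess of small values or by a shortage of large ones. Both effects are controlled by the excess of small Gumbel pivots.

\begin{lemma}\label{lem:gain}
For all $x\in[0,1/2]$, all $\xi$ and all $q\in(0,1]$,
\begin{align*}
\Gamma_\xi(1-x)\leq\Gamma_\xi(x)\leq M_\xi(x)\qquad\text{and}\qquad F_q(x)-x\geq w_x(q)/6\,.
\end{align*}
\end{lemma}

\begin{proof}
It is enough to treat the point mass at some $p$, with most likely token $a_\star$.
Then $\Gamma_p(1-x)=\min(x,1-p(a_\star))$.
If $p(a_\star)\geq x$, then $\Gamma_p(x)=\sum_{a\neq a_\star}\min(p(a),x)\geq\min(x,1-p(a_\star))$. Otherwise $\Gamma_p(x)=1-x\geq x$.
This proves the first inequality. The second holds because at most one token has probability above $1/2$.
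Lastly, $F_q(x)-x=(1-x)(1-(1-x)^{1/q-1})\geq0$. For $q\leq1/2$ this is at least
\begin{align*}
\tfrac12\big(1-e^{-x/(2q)}\big)\geq\tfrac12\big(1-e^{-1/2}\big)\min(1,x/q)\geq w_x(q)/6\,.&\qedhere
\end{align*}
\end{proof}

The competitor enters only through the following proposition, which is proved in Section~\ref{sec:lower}.

\begin{proposition}\label{prop:swap}
Consider a competitor of length $n$ with false positive rate at most $\eta$.
For each $\theta$ in a finite set, let $\xi_{\theta,1},\ldots,\xi_{\theta,n}$ be symmetric laws with $\miss(\xi_{\theta,1},\ldots,\xi_{\theta,n})\leq\eta$, and let $f_{\theta,1},\ldots,f_{\theta,n}$ be densities on $[0,1]^m$.
Suppose that for all $t$ and all probability vectors $\pi$,
\begin{align}
\rho\Big(\sum_\theta\pi_\theta f_{\theta,t}\Big)\leq K\rho\Big(\sum_\theta\pi_\theta g_{\xi_{\theta,t}}\Big)\,.\label{eq:step}
\end{align}
Then $\rho\big(\sum_\theta\pi_\theta\bigotimes_{t=1}^nf_{\theta,t}\big)\leq2K^n\sqrt\eta$ for all probability vectors $\pi$.
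\end{proposition}

We check \eqref{eq:step} in a dual form that involves no mixtures.
Call $k:[0,1]\to(0,2]$ \emph{admissible} if it is non-decreasing and $\int1/k=1$. For such a function let
\begin{align*}
a_\xi=\int kg_\xi\,,\qquad D=\int k-1\in[0,1]\,,\qquad\gamma_\xi=1+D-a_\xi\,.
\end{align*}

\begin{lemma}\label{lem:dual}
Fix $t$. Suppose that for every admissible $k$ there is a positive density $H$ on $[0,1]^m$ with $\int f_{\theta,t}/H\leq K^2a_{\xi_{\theta,t}}^2$ for all $\theta$. Then \eqref{eq:step} holds for all $\pi$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the two mixtures in \eqref{eq:step}. For $s>0$ put $Z=\int\sqrt{g+s}$ and $h=\sqrt{g+s}/Z$.
Then $k=2/(1+h)$ is admissible and $k^2\leq1/h$, so $a_\xi^2\leq\int g_\xi/h$ for every $\xi$ by Jensen's inequality.
By Cauchy--Schwarz,
\begin{align*}
\rho(f)^2\leq\int f/H\leq K^2\int g/h\leq K^2Z^2\,.
\end{align*}
Now let $s\to0$.
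\end{proof}

The next two lemmas construct $H$. We fold $k$ about $1/2$, which moves its weight to where the Gumbel pivot is informative.
For measurable $z:[0,2]\to[0,1/2]$ define the non-increasing function $r_z(y)=\int_0^2\sind(y<z(s))\dd s\in[0,2]$.

\begin{lemma}\label{lem:fold}
For every admissible $k$ there is a $z$ such that $\|r_z\|^2\leq4D$ and, for all $\xi$,
\begin{align}
0\leq\gamma_\xi\leq\int_0^2\Gamma_\xi(z(s))\dd s\,.\label{eq:fold}
\end{align}
Moreover,
\begin{align}
\log a_\xi\geq D/2-2\gamma_\xi\qquad\text{whenever }a_\xi\geq1/2\,.\label{eq:log}
\end{align}
\end{lemma}

\begin{proof}
The set $\{y:k(y)\leq s\}$ is an initial interval. Let $x(s)$ be its length and $z(s)=\min(x(s),1-x(s))$.
Since $2-k(y)=\int_0^2\sind(k(y)\leq s)\dd s$,
\begin{align*}
\gamma_\xi=\int(2-k)(g_\xi-1)=\int_0^2\Gamma_\xi(x(s))\dd s\,,
\end{align*}
and \eqref{eq:fold} follows from Lemma~\ref{lem:gain}.
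If $y<z(s)$, then $k(y)\leq s<k(1-y)$. Hence $r_z(y)\leq k(1-y)-k(y)$ for $y<1/2$, while $r_z$ vanishes elsewhere. Therefore
\begin{align*}
\|r_z\|^2\leq2\int(k-1)^2\leq4\int\frac{(k-1)^2}{k}=4D\,.
\end{align*}
Finally, $\log a_\xi=\log(1+D)-\log(1+\gamma_\xi/a_\xi)\geq D/2-\gamma_\xi/a_\xi$.
\end{proof}

\begin{lemma}\label{lem:lin}
For every $z$ and $\lambda\in(0,1/4]$ there is a positive non-increasing density $H$ on $[0,1]$ such that every density $f$, with distribution function $F$, satisfies
\begin{align*}
\log\int f/H\leq2\lambda^2\|r_z\|^2-\lambda\int_0^2\big(F(z(s))-z(s)\big)\dd s\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $v=\lambda(r_z-\int r_z)$, so that $|v|\leq1/2$. Let $H=1/(Z(1-v))$, where
$Z=\int1/(1-v)\leq\int(1+v+2v^2)\leq1+2\lambda^2\|r_z\|^2$.
Then $\int f/H=Z(1-\lambda\int r_z(f-1))$. By Fubini's theorem, $\int r_z(f-1)=\int_0^2(F(z(s))-z(s))\dd s$. Apply $\log(1+x)\leq x$ to both factors.
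\end{proof}

The last lemma replaces a fixed text by an i.i.d.\ sample that is, with high probability, harder to detect.

\begin{lemma}\label{lem:iid}
Let $N\geq4L$ and $\bq=(q_1,\ldots,q_N)\in(0,1]^N$. There is a non-increasing density $f^\bq$ on $[0,1]$, with distribution function $F^\bq$, such that:
\begin{enumerate}
\item[(a)] $F^\bq(x)-x\geq\frac1{24N}\big(\sum_tw_x(q_t)-4L\big)$ for all $x\in[0,1/2]$.
\item[(b)] If $\psi:[0,1]^N\to[0,1]$ is permutation invariant and non-increasing in each coordinate, then
$\int(1-\psi)\bigotimes_tf_{q_t}\leq\int(1-\psi)(f^\bq)^{\otimes N}+\delta^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $q_1\leq\cdots\leq q_N$. Put $q_\infty=1$ and $j_0=\lceil3L\rceil\leq4L$.
Let the random label $I$ take each value in $\{j_0+1,\ldots,N\}$ with probability $1/(4N)$, and the value $\infty$ otherwise. Let $f^\bq=\E[f_{q_I}]$.
Part (a) follows from Lemma~\ref{lem:gain} and $w_x\leq1$.

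For (b), draw $N$ independent labels and sort them as $I_{(1)}\leq\cdots\leq I_{(N)}$.
If $I_{(j)}<j$ for some $j$, then for some $l\geq1$ more than $j_0+l$ labels are at most $j_0+l$.
The number of such labels is binomial with mean at most $l/4$. By Chernoff's bound, this event has probability at most
\begin{align*}
\sum_{l\geq1}\exp\big((e-1)l/4-j_0-l-1\big)\leq e^{-j_0-1}\sum_{l\geq1}e^{-l/2}\leq\delta^3\,.
\end{align*}
Outside this event, $q_{I_{(j)}}\geq q_j$ for all $j$.
The law with density $f_q$ is stochastically increasing in $q$, so then $\int(1-\psi)\bigotimes_jf_{q_j}\leq\int(1-\psi)\bigotimes_jf_{q_{I_{(j)}}}$.
By permutation invariance, the right-hand side has expectation $\int(1-\psi)(f^\bq)^{\otimes N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:amp} there is a competitor of length $n'=100n$ whose false positive rate, and whose miss probability at each $\xi\in\Xi$, are at most $\eta=\delta^{10}$. Proposition~\ref{prop:swap} will be applied to this competitor. There are five steps.

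\paragraph{Step 1: Short competitors}
Suppose that $n'\leq L$ and let $\xi\in\Xi$.
Proposition~\ref{prop:swap} with a single $\theta$, $m=K=1$ and $f_{\theta,t}=g_\xi$ gives $\rho(g_\xi)^{n'}\leq2\delta^5\leq\delta^4$.
Since $f_q$ has mean at most $q$ and $\rho$ is concave,
\begin{align*}
b_\xi:=\int_0^12\sqrt y\,f_\xi(y)\dd y\leq2\E_\xi[\sqrt q]\leq2\rho(g_\xi)\leq2e^{-4L/n'}\leq e^{-2L/n'}\,.
\end{align*}
Answer \keyword{watermarked} when $R=\prod_{t=1}^N2\sqrt{Y_t}\leq\delta$. Under $\bbP_0$ the mean of $1/R$ is one, so the false positive rate is at most $\delta$.
Under $\bbP_1$ the mean of $R/\prod_tb_{P_t}$ is one. If $\hat\xi\in\Xi$, then the AM--GM inequality gives $\prod_tb_{P_t}\leq b_{\hat\xi}^N\leq\delta^2$, so a miss forces $R/\prod_tb_{P_t}\geq1/\delta$.
Markov's inequality proves the theorem in this case.
From now on $n'>L$, and hence
\begin{align}
N\geq2\cdot10^6\,n'\geq2\cdot10^6L\,.\label{eq:N}
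\end{align}

\paragraph{Step 2: High entropy}
Let $\varphi_0$ answer \keyword{watermarked} when at least $N(1/2+1/96)$ pivots are at most $1/2$.
By Lemmas~\ref{lem:pivot} and~\ref{lem:gain},
\begin{align*}
\sum_{t=1}^N\bbP_1(Y_t\leq1/2\,|\,\cF_{t-1})\geq N\big(1/2+\Gamma_{\hat\xi}(1/2)/6\big)\,.
\end{align*}
By the Azuma--Hoeffding inequality, $\exp(-2N/96^2)\leq\delta^3$ bounds both the false positive rate of $\varphi_0$ and the probability that it misses while $\Gamma_{\hat\xi}(1/2)>1/8$.
It remains to deal with
\begin{align*}
\Xi_0=\{\xi\in\Xi:\Gamma_\xi(1/2)\leq1/8\}\,.
\end{align*}
For $\xi\in\Xi_0$, concavity gives $\Gamma_\xi\leq1/4$ everywhere. By \eqref{eq:fold}, $\gamma_\xi\leq1/2$, so $a_\xi\geq1/2$ for every admissible $k$ and \eqref{eq:log} applies.

\paragraph{Step 3: Good texts}
Call $\bq\in(0,1]^N$ \emph{good} if there is a $\xi=\xi(\bq)\in\Xi_0$ with
\begin{align*}
\sum_{t=1}^Nw_x(q_t)\geq\frac{NM_\xi(x)}4-3L-\log(Nx)\qquad\text{for all }x\in[1/N,1/2]\,.
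\end{align*}
This definition does not involve the language model.
Under $\bbP_1$, the variable $w_x(q_t)\in[0,1]$ has conditional mean $M_{P_t}(x)$ given $\cF_{t-1}$.
As $e^{-w}\leq1-w/2$ on $[0,1]$, the mean of $\exp(\sum_t(M_{P_t}(x)/2-w_x(q_t)))$ is at most one. Hence
\begin{align*}
\bbP_1\left(\sum_{t=1}^Nw_x(q_t)<\frac{NM_{\hat\xi}(x)}2-3L-\log(Nx)\right)\leq\frac{\delta^3}{Nx}\,.
\end{align*}
Take a union bound over the points $x=2^j/N\leq1/2$ with $j\geq0$. Rounding any other $x$ down to such a point does not increase $w_x$ or $\log(Nx)$, and at most halves $M_{\hat\xi}(x)$. Therefore
\begin{align}
\bbP_1\big(\hat\xi\in\Xi_0\text{ and }\bq\text{ is not good}\big)\leq2\delta^3\,.\label{eq:good}
\end{align}
For good $\bq$ and $\xi=\xi(\bq)$, Lemma~\ref{lem:iid}(a) yields
\begin{align}
F^\bq(x)-x\geq\frac{M_\xi(x)}{96}-\frac{L+\log(Nx)}N\qquad\text{for all }x\in[1/N,1/2]\,.\label{eq:Fq}
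\end{align}

\paragraph{Step 4: One block against one token}
Let $m=\lfloor N/n'\rfloor\geq16\cdot384^2$ and $\lambda=384/m$.
Fix an admissible $k$, take $z$ from Lemma~\ref{lem:fold}, and put $z'=\max(z,1/N)$ and $r=r_{z'}$.
The function $r$ equals $2$ on $[0,1/N)$ and $r_z$ elsewhere, so $\|r\|^2\leq4D+4/N$. By Cauchy--Schwarz,
\begin{align*}
\int_0^2\log(Nz'(s))\dd s=\int_{1/N}^1\frac{r(y)}y\dd y\leq\sqrt N\,\|r\|\,.
\end{align*}
Let $\bq$ be good and $\xi=\xi(\bq)$. Since $M_\xi(z')\geq M_\xi(z)\geq\Gamma_\xi(z)$, it follows from \eqref{eq:fold} and \eqref{eq:Fq} that
\begin{align*}
\int_0^2\big(F^\bq(z'(s))-z'(s)\big)\dd s\geq\frac{\gamma_\xi}{96}-\frac{2L}N-\frac{\|r\|}{\sqrt N}\,.
\end{align*}
Let $H$ be given by Lemma~\ref{lem:lin} for $z'$ and $\lambda$. It does not depend on $\bq$, and
\begin{align*}
m\log\int f^\bq/H
&\leq\frac{\|r\|^2}8-4\gamma_\xi+\frac{768L}N+\frac{384\|r\|}{\sqrt N}
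\overset{\text{(a)}}\leq\frac{\|r\|^2}4-4\gamma_\xi+\frac{768L+2\cdot384^2}N\\
&\overset{\text{(b)}}\leq D-4\gamma_\xi+\frac{3\cdot10^5L}N
\overset{\text{(c)}}\leq2\log a_\xi+\frac{2L}{n'}\,.
\end{align*}
Here (a) is the AM--GM inequality, (b) uses the bound on $\|r\|^2$ and $L>1$, and (c) uses \eqref{eq:log} and \eqref{eq:N}.
By Lemma~\ref{lem:dual} with the density $H^{\otimes m}$, condition \eqref{eq:step} holds with $K=e^{L/n'}$ for any finite set of good vectors $\theta=\bq$, where $f_{\theta,t}=(f^\bq)^{\otimes m}$ and $\xi_{\theta,t}=\xi(\bq)$.

\paragraph{Step 5: The detector}
Let $\pi$ be a finitely supported distribution on good vectors and $\Lambda=\sum_\bq\pi_\bq(f^\bq)^{\otimes N}$.
By Jensen's inequality, discarding the last $N-mn'$ coordinates cannot decrease the affinity. So Proposition~\ref{prop:swap} gives
$\rho(\Lambda)\leq2e^L\delta^5\leq\delta^3$.
The test $\psi=\sind(\Lambda\geq1)$ satisfies
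\begin{align*}
\int\psi+\int(1-\psi)\Lambda=\int\min(1,\Lambda)\leq\rho(\Lambda)\leq\delta^3\,.
\end{align*}
It is permutation invariant and non-increasing in each coordinate. By Lemma~\ref{lem:iid}(b), the sum of its two errors against $\sum_\bq\pi_\bq\bigotimes_tf_{q_t}$ is at most $2\delta^3$.
As $\pi$ was arbitrary, Lemma~\ref{lem:minimax} provides one test $\varphi_1$ whose errors sum to at most $2\delta^3$ against $\bigotimes_tf_{q_t}$ for every good $\bq$. (If there is no good vector, take $\varphi_1=0$.)
By Lemma~\ref{lem:pivot}, the probability that $\bq$ is good and $\varphi_1$ misses is at most $2\delta^3$ for every language model.

Answer \keyword{watermarked} if $\varphi_0$ or $\varphi_1$ does. The false positive rate is at most $3\delta^3\leq\delta$.
By Step 2 and \eqref{eq:good}, the probability of a miss with $\hat\xi\in\Xi$ is at most $5\delta^3\leq\delta$.
\end{proof}

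\section{Lower bounds}\label{sec:lower}
Proposition~\ref{prop:swap} is a lower bound on the error of every competitor. We begin its proof with a single token.

\begin{lemma}\label{lem:one}
Let $P$ have a symmetric law $\xi$, let $U$ be uniform on $[0,1]$ and independent of $P$, and suppose that $\bbP(A=a\,|\,P)=P(a)$ for all $a$.
Then $(U,A)$ has a density $\ell$ on $[0,1]\times\Sigma$, and $\rho(\ell)\geq\rho(g_\xi)$.
\end{lemma}

\begin{proof}
Let $B\subset[0,1]\times\Sigma$ have sections of Lebesgue measure $x_1,\ldots,x_d$, so that its uniform measure is $x=\frac1d\sum_ax_a$.
By symmetry and then concavity,
\begin{align*}
\bbP((U,A)\in B)\leq\sum_a\E[\min(P(a),x_a)]=\frac1d\sum_a\big(x_a+\Gamma_\xi(x_a)\big)\leq x+\Gamma_\xi(x)=\int_0^xg_\xi\,.
\end{align*}
In particular the density $\ell$ exists. Taking $B=\{\ell>s\}$ gives
$\int(\ell-s)_+\leq\int_0^x(g_\xi-s)\leq\int(g_\xi-s)_+$.
Both densities integrate to one, so $\int\min(\ell,s)\geq\int\min(g_\xi,s)$ for all $s>0$.
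The claim follows from the identity $\sqrt v=\frac14\int_0^\infty\min(v,s)s^{-3/2}\dd s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Draw $\theta$ from $\pi$. Given $\theta$, run the competitor with $P_t\sim\xi_{\theta,t}$ and put $X_t=(U_t,A_t)$. Given $\theta$, also draw blocks $B_t\sim f_{\theta,t}$, independently of each other and of this run.
Let $\rho_t$ be the affinity of the density of
\begin{align*}
(X_1,\ldots,X_t,B_{t+1},\ldots,B_n)\,.
\end{align*}
The quantity to be bounded is $\rho_0$.

Fix $t$ and let $Z=(X_1,\ldots,X_{t-1},B_{t+1},\ldots,B_n)$, with density $\ell_Z$. Let $\pi^z$ be the posterior law of $\theta$ given $Z=z$.
The conditional density of $B_t$ is $f^z=\sum_\theta\pi^z_\theta f_{\theta,t}$.
Given $(\theta,\cH_{t-1},B_{t+1},\ldots,B_n)$, the pair $(U_t,P_t)$ has law $\mathrm du\,\xi_{\theta,t}(\mathrm dp)$, and the pair $(P_t,A_t)$ has law $\xi_{\theta,t}(\mathrm dp)\,p(a)$.
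Both laws are affine in $\xi_{\theta,t}$. Hence, given $Z=z$, the triple $(U_t,P_t,A_t)$ satisfies the hypotheses of Lemma~\ref{lem:one} with $\xi^z=\sum_\theta\pi^z_\theta\xi_{\theta,t}$.
Writing $\ell^z$ for the conditional density of $X_t$, we get $\rho(f^z)\leq K\rho(g_{\xi^z})\leq K\rho(\ell^z)$ from \eqref{eq:step}.
The uniform measure is a product measure, so
\begin{align*}
\rho_{t-1}=\int\sqrt{\ell_Z(z)}\,\rho(f^z)\dd z\leq K\int\sqrt{\ell_Z(z)}\,\rho(\ell^z)\dd z=K\rho_t\,.
\end{align*}
Thus $\rho_0\leq K^n\rho_n$.
Finally, let $\ell$ be the density of $(X_1,\ldots,X_n)$. We have $\int T\leq\eta$ and $\int(1-T)\ell\leq\eta$, so by Cauchy--Schwarz,
\begin{align*}
\rho_n=\int T\sqrt\ell+\int(1-T)\sqrt\ell\leq\sqrt{\textstyle\int T\int T\ell}+\sqrt{\textstyle\int(1-T)\int(1-T)\ell}\leq2\sqrt\eta\,.&\qedhere
\end{align*}
\end{proof}

\section{Order-aware detection}
A competitor might search for a passage of high entropy, or track a hidden state that governs the entropy. The empirical law does not capture such abilities, so we now compare whole sequences.
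Let $m=2^{21}$. Given laws $\zeta=(\zeta_1,\ldots,\zeta_{mn})$ on $\Delta(\Sigma)$, let $\bar\zeta=(\bar\zeta_1,\ldots,\bar\zeta_n)$, where $\bar\zeta_t$ is the symmetrised average of $\zeta_{(t-1)m+1},\ldots,\zeta_{tm}$.

\begin{theorem}\label{thm:order}
Consider a competitor of length $n$ with false positive rate at most $\delta$.
There is a pivot detector for $mn$ tokens with false positive rate at most $2\sqrt\delta$ such that
\begin{align*}
\bbP_1\left(\miss(\bar\zeta)\leq\delta\text{ and the answer is }\keyword{unknown}\right)\leq2\sqrt\delta
\end{align*}
in each of the following settings.
\begin{enumerate}
\item[(a)] The sequence $\zeta$ is random with any joint law. Given $\zeta$, the $P_i$ are independent with laws $\zeta_i$. All of these are independent of the key.
\item[(b)] The text comes from any language model, and $\zeta_i$ is the point mass at a uniform distribution on $\min(d,\lfloor1/q_i\rfloor)$ tokens.
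\end{enumerate}
\end{theorem}

With point masses, (a) covers every process $(P_i)$ that is independent of the key. No stationarity or mixing is required.
The proof needs \eqref{eq:step} with $K=1$, including at steps of very high entropy, where the bounded function in Lemma~\ref{lem:lin} is too weak. We add a second factor, built with Hardy's inequality.

\begin{lemma}\label{lem:key}
For every admissible $k$ there is a positive non-increasing density $H$ on $[0,1]$ such that $(\int f_\xi/H)^m\leq a_\xi^2$ for all $\xi$.
\end{lemma}

\begin{proof}
Let $\lambda=2^{-12}$ and $m_0=m/2=2^{20}$, so that $8\lambda^2m_0=1/2$ and $(m_0-2)\lambda/6\geq42$.
For a positive function $H$ let $J(H)=\int H\cdot\int f_\xi/H$, which is unchanged by scaling $H$. The functions below do not depend on $\xi$.

\paragraph{Step 1: Two factors}
Lemmas~\ref{lem:gain}, \ref{lem:fold} and~\ref{lem:lin} give a non-increasing $H_1$ with
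\begin{align}
\log J(H_1)\leq8\lambda^2D-\lambda\gamma_\xi/6\,.\label{eq:H1}
\end{align}
Let $u(y)=\frac1y\int_0^yk^{-1/2}$, extended continuously to $y=0$, and let $H_2=1-\lambda+\lambda u$. Both are non-increasing and at least $1/\sqrt2$.
By Hardy's inequality (Lemma~\ref{lem:hardy}),
\begin{align*}
\|u-1\|^2\leq4\int\frac{(1-\sqrt k)^2}k\leq4\int\frac{(1-k)^2}k=4D\,.
\end{align*}
Since $f_\xi$ is non-increasing and $1/H_2$ is non-decreasing,
\begin{align}
J(H_2)\leq\int H_2\int\frac1{H_2}=1+\iint\frac{(H_2(x)-H_2(y))^2}{2H_2(x)H_2(y)}\dd x\dd y\leq1+2\lambda^2\|u-1\|^2\leq e^{8\lambda^2D}\,.\label{eq:H2a}
\end{align}

\paragraph{Step 2: A second bound on $J(H_2)$}
The function $yu(y)$ is non-decreasing and $u$ is non-increasing, so $1/u(y)\leq(1+y/q)/u(q)$ for all $y$ and $q$.
As $f_q$ has mean at most $q$, we get $\int f_q/u\leq2/u(q)$.
By Jensen's inequality, $1/u(q)\leq(\frac1q\int_0^qk)^{1/2}$.
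Averaging over $q$ and using $\E_\xi[\frac1q\int_0^qk]=a_\xi$ gives $\int f_\xi/u\leq2\sqrt{a_\xi}$.
Also $H_2\geq\lambda u$ and $\int H_2\leq1+2\lambda\sqrt D\leq2$. Hence
\begin{align}
J(H_2)^2\leq16a_\xi/\lambda^2=2^{28}a_\xi\,.\label{eq:H2b}
\end{align}

\paragraph{Step 3: Combining the factors}
Let $H$ be the density proportional to $H_1^{1-2/m_0}H_2^{2/m_0}$. By H\"older's inequality, $J(H)^{m_0}\leq J(H_1)^{m_0-2}J(H_2)^2$.
If $a_\xi\geq1/2$, then \eqref{eq:H1}, \eqref{eq:H2a} and \eqref{eq:log} give
\begin{align*}
J(H)^{m_0}\leq\exp(D/2-42\gamma_\xi)\leq a_\xi\,.
\end{align*}
If $a_\xi<1/2$, then $\gamma_\xi>1/2$, and \eqref{eq:H1} and \eqref{eq:H2b} give $J(H)^{m_0}\leq e^{1/2-21}2^{28}a_\xi\leq a_\xi$. Squaring proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\cL$ be the family of product densities $\bigotimes_{i=1}^{mn}f^{(i)}$ for which there is a sequence $\zeta$ such that $\miss(\bar\zeta)\leq\delta$ and each $f^{(i)}$ is stochastically no larger than $f_{\zeta_i}$.
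Fix an admissible $k$ and take $H$ from Lemma~\ref{lem:key}. Since $1/H$ is non-decreasing, the product over the $t$th block satisfies
\begin{align*}
\prod_i\int f^{(i)}/H\leq\prod_i\int f_{\zeta_i}/H\leq\prod_ia_{\zeta_i}^{2/m}\leq a_{\bar\zeta_t}^2\,,
\end{align*}
where the last step is the AM--GM inequality.
By Lemma~\ref{lem:dual} and Proposition~\ref{prop:swap} with $K=1$, every finite mixture $\Lambda$ of members of $\cL$ has $\int\min(1,\Lambda)\leq\rho(\Lambda)\leq2\sqrt\delta$.
Lemma~\ref{lem:minimax} then gives one test whose errors sum to at most $2\sqrt\delta$ against every member of $\cL$.

In setting (a), given $\zeta$, the pivots are independent with densities $f_{\zeta_i}$.
In setting (b), given the text, they are independent with densities $f_{q_i}$, while $f_{\zeta_i}=f_q$ for $q=1/\min(d,\lfloor1/q_i\rfloor)\geq q_i$.
In both settings the conditional density lies in $\cL$ whenever $\miss(\bar\zeta)\leq\delta$.
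\end{proof}

\begin{example}[\textsc{constant slowdown}]\label{ex:slow}
Apply the theorem to $30$ interleaved copies of a competitor. By \eqref{eq:amp}, the resulting errors are at most $2\delta^{3/2}\leq\delta$.
So one pivot detector has both errors at most $\delta$ on every sequence $(\xi_1,\ldots,\xi_n)$ on which the competitor does, provided that each $\xi_t$ is used for $30m$ consecutive independent draws.
Constant sequences give the i.i.d.\ setting: for any family of symmetric laws, the length needed to detect all of them with one detector is within a factor $30m$ of the best over all competitors.
\end{example}

\begin{example}[\textsc{hidden passage}]
The slowdown cannot be replaced by a constant number of independent documents.
Let $d=2$ and divide the text into $2^{j-2}$ passages of length $j$. In one uniformly chosen passage $P_t=(1/2,1/2)$, and elsewhere $P_t$ is a uniformly random Dirac.
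A competitor emits token $1$ exactly when $U_t\leq P_t(1)$. It looks for a passage throughout which $A_t=1$ is equivalent to $U_t\leq1/2$. It never misses, and its false positive rate is at most $1/4$.
The density $\Lambda$ of the Gumbel pivots has
\begin{align*}
\int\Lambda^2=1+\frac{(4/3)^j-1}{2^{j-2}}\leq1+4(2/3)^j\,.
\end{align*}
For a pivot detector to have both errors at most $1/4$ on $R$ independent documents, we need $(\int\Lambda^2)^R\geq2$, so $R=\Omega((3/2)^j)$.
Yet by Example~\ref{ex:slow}, a single document suffices if its passages are longer by a constant factor.
\end{example}

\section{Comparing with power law detection}\label{sec:compare}
A simple competitor already shows that Theorem~\ref{thm:main} contains \eqref{eq:old}, up to the constant, and is strictly stronger.

\begin{corollary}\label{cor:three}
There is a universal constant $c$ such that the following holds for $N\geq cL$ and $\epsilon=L/N$.
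There is a pivot detector with false positive rate at most $\delta$ such that, for every language model, the probability that it misses while at least one of the conditions
\begin{align*}
\text{(i) }\sum_{t=1}^NG_\epsilon(P_t)\geq c\sqrt{NL\log(e/\epsilon)}\,,\quad
\text{(ii) }\sum_{t=1}^NM_{P_t}(1/2)\geq c\sqrt{NL}\,,\quad
\text{(iii) }\sum_{t=1}^NM_{P_t}(c\epsilon)\geq cL
\end{align*}
holds is at most $\delta$.
\end{corollary}

\begin{proof}
Let $n=\lfloor N/C\rfloor$, $L'=\log(3/\delta)$ and $\epsilon'=L'/n$. For large $c$ we have $n\geq1$, $\epsilon\leq\epsilon'\leq4C\epsilon$ and $3600\epsilon'\leq\min(1/2,c\epsilon)$.
Let $S:[0,1]\to[0,1]$ be non-increasing with $\|S\|^2\leq\epsilon'$. Consider the Gumbel scheme with the test $\sum_{t=1}^n(S(Y_t)-\int S)\geq2L'$.
Since $e^x\leq1+x+x^2$ for $x\leq1$, its false positive rate is at most $\exp(n\epsilon'-2L')=\delta/3$.
The function $1-e^{-S}-S/e$ is non-increasing, so for every $\xi$,
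\begin{align*}
\int(1-e^{-S})f_\xi\geq\int(1-e^{-S})+\frac1e\int S(f_\xi-1)\geq\int S-\frac{\epsilon'}2+\frac1e\int S(f_\xi-1)\,.
\end{align*}
If $\int S(f_\xi-1)\geq10\epsilon'$, Chernoff's bound now shows that the miss probability in the i.i.d.\ model $\xi$ is at most $\exp((5/2-10/e)L')\leq\delta$.
Our competitor answers \keyword{watermarked} if the test does so for any of
\begin{align*}
S_1(y)=\frac{\min(1,\sqrt{\epsilon/y})}{\sqrt{\log(e/\epsilon)}}\,,\qquad S_2(y)=\sqrt{\epsilon'}\,\sind(y\leq1/2)\,,\qquad S_3(y)=\frac{\sind(y\leq3600\epsilon')}{60}\,.
\end{align*}
Lemma 4 of \citet{Lat26} states that $\int\min(\epsilon^{-1/2},y^{-1/2})(f_p(y)-1)\dd y\geq c_0(G_\epsilon(p)-\sqrt\epsilon)$ for all $p$ and $\epsilon\leq1/4$, with $c_0>0$ absolute.
By this and Lemma~\ref{lem:gain}, the three integrals $\int S_i(f_\xi-1)$ are at least
\begin{align*}
\frac{c_0\sqrt\epsilon\,(\E_\xi[G_\epsilon(P)]-\sqrt\epsilon)}{\sqrt{\log(e/\epsilon)}}\,,\qquad\frac{\sqrt{\epsilon'}M_\xi(1/2)}6\,,\qquad\frac{M_\xi(3600\epsilon')}{360}\geq10\epsilon'\,\frac{M_\xi(c\epsilon)}{c\epsilon}\,.
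\end{align*}
For large $c$, each of (i)--(iii) therefore puts $\hat\xi$ in the success set. Apply Theorem~\ref{thm:main}.
\end{proof}

Condition (i) is the event in \eqref{eq:old}. It forces $N\geq cL$, because $G_\epsilon\leq\epsilon^{-1/2}$, so that restriction costs nothing.
Now consider the examples of \citet{Lat26}.
If $P_t=(1-\beta,\beta)$ with $\beta\leq1/2$, then (i) requires $N=\Omega(L\log(1/\beta)/\beta)$, whereas (iii) holds once $N\geq cL/\beta$.
The same length suffices when the mass $\beta$ is spread over many rare tokens, since $M_p(x)\geq\min(x,\beta)$.
If a fraction $\beta$ of the $P_t$ equal $(1/2,1/2)$ and the rest are Diracs, then (i) requires $N=\Omega(L\log(1/\beta)/\beta^2)$, whereas (ii) holds once $N\geq c^2L/\beta^2$.

\section{Discussion}

\paragraph{Computation and constants}
The detectors depend on the competitor, and we have not tried to reduce the large constants.
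The theorems say that a more elaborate sequential scheme can gain at most a constant factor in the comparisons above. Efficient detectors with the same guarantees remain to be found.

\paragraph{Scope of the comparison}
Competitors are evaluated on symmetric laws, so they cannot use knowledge of which token is likely in a given context.
They must also be unbiased at each step given the history, which excludes distortion and lookahead.
When $P_t$ reacts to earlier tokens and the competitor uses the order of the text, Theorem~\ref{thm:order}(b) compares with uniform distributions that have nearly the same realised token probabilities. We do not claim a comparison on the original model in that case.

\paragraph{Unequal errors}
We used the same bound for both error probabilities. We leave open whether Theorem~\ref{thm:main} holds with a universal constant when the false positive rate is far smaller than the miss probability.

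\appendix

\section{Technical inequalities}

\begin{lemma}[\citealp{Kra55,LeC86}]\label{lem:minimax}
Let $\cL$ be a family of densities on $[0,1]^N$ and $\eta\geq0$. Suppose that for each finite mixture $\Lambda$ of members of $\cL$ there is a measurable $\psi:[0,1]^N\to[0,1]$ with
$\int\psi+\int(1-\psi)\Lambda\leq\eta$.
Then a single $\psi$ satisfies this inequality for all $\Lambda\in\cL$.
\end{lemma}

This is the minimax theorem applied to the set of tests, which is convex and weak-$*$ compact in $L^\infty$. The sum of errors is affine in each argument and weak-$*$ continuous in $\psi$.

\begin{lemma}[{\citealp[Theorem 327]{HLP52}}]\label{lem:hardy}
If $v\in L^2[0,1]$ and $V(y)=\frac1y\int_0^yv$, then $\|V\|\leq2\|v\|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Let $P_t(a)>0$. Given $U_{t,a}=u$, token $a$ is selected when $U_{t,b}<u^{P_t(b)/P_t(a)}$ for all $b\neq a$. This has probability $u^{1/P_t(a)-1}$.
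Substituting $u=1-y$,
\begin{align*}
\bbP_1(A_t=a,\,Y_t\in\mathrm dy\,|\,\cF_{t-1})=P_t(a)f_{P_t(a)}(y)\dd y\,.
\end{align*}
Summing over $a$ proves the first claim. The right-hand side depends on the past only through the tokens, so the joint law of text and pivots is $\prod_tq_tf_{q_t}(y_t)\dd y_t$, where each $q_t$ is a function of the text.
Dividing by $\prod_tq_t$, the probability of the text, proves the second claim.
\end{proof}

\end{document}
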